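# Computing Nearly Minimax Tests for Genetic Signal Regions under Arbitrary Linkage Disequilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Whole-genome signal region detection begins with a test of whether any region carries a signal. Maximum and scan statistics account for linkage disequilibrium (LD) through their critical values, but they can need a logarithmic factor more samples than the best test for the LD matrix at hand. We show that nearly best tests can be computed. We work with $p$ Gaussian marginal scores, a known and otherwise arbitrary LD matrix, and $M$ candidate regions, each with its own quadratic threshold on the effect size. Fix $\varepsilon>0$ and a level $\alpha\le1/2$. In time quasi-polynomial in $pM/\alpha$, we construct a test that comes within $\varepsilon$ of the exact finite-sample minimax power when given $1+\varepsilon$ times the sample size. Polynomial time suffices if all thresholds have logarithmic rank, or if all alternatives have noncentrality above a sufficiently large multiple of $\log(pM/\alpha)$. For every input, a polynomial-time test with $2+\varepsilon$ times the sample size comes within $\varepsilon$ of the minimax power at level $\alpha/2$. The main tool is a dimension-free comparison between fixed and random effects, which turns the nonconvex search for a worst-case effect into a convex problem.

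*Keywords:* least favorable prior, linkage disequilibrium, minimax testing, signal detection, whole genome association studies

## 1 Introduction

Sequencing studies examine millions of correlated variants, most of them too rare to be detected one at a time. Set-based methods such as SKAT (Wu et al., 2011) pool the variants of a region, and scan methods such as Q-SCAN (Li, Liu and Lin, 2022) search over regions of varying length. The BiRS algorithm (Zhang, Wang and Yao, 2023) and its distributed version dBiRS (Wang, Zhang and Yao, 2025) start from the maximum marginal score, calibrated by a multiplier bootstrap. These methods are compared through simulations and sufficient conditions for consistency. Such comparisons leave a basic question open: given the LD matrix and the regions of interest, which test has the best worst-case power, and can it be computed?

Sharp answers are known under special structure. Examples are ellipsoids in white noise (Ermakov, 1991), segments in independent noise (Jeng, Cai and Li, 2010), and sparse effects under weakly correlated designs (Arias-Castro, Candès and Plan, 2011). Under general LD, the regions span overlapping subspaces at arbitrary angles, and there is no symmetry to identify a least favorable prior. General sets of alternatives were studied by Addario-Berry et al. (2010) and by Abdalla, Paouris and Vershynin (2026). Zheng and Wang (2026) determine the detection radius of an arbitrary set up to constants. Their test optimizes over all priors on the set, so the guarantee is information-theoretic.

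On the computational side, Goldenshluger, Juditsky and Nemirovski (2015) obtain nearly optimal tests between convex hypotheses. For detection against a union of convex sets, their guarantee loses a logarithmic factor in sample size. Juditsky and Nemirovski (2016) use quadratic lifting to build tests with computable risk bounds. Least favorable distributions can also be approximated on a finite grid (Elliott, Müller and Watson, 2015; Aradillas Fernández et al., 2025), but a grid for a region has size exponential in the number of variants in it.

In this paper we approximate the minimax test itself, with no condition on the known LD matrix, in the Gaussian model for marginal scores. For each fixed $\varepsilon$, the logarithmic loss in sample size is replaced by $1+\varepsilon$ in quasi-polynomial time. In polynomial time it is replaced by $2+\varepsilon$, relative to the best test at half the level, and by $1+\varepsilon$ in two broad regimes. In every case the loss in power is at most $\varepsilon$. To our knowledge, guarantees of this kind are new even for a finite union of subspaces with a common signal strength.

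Section 2 introduces the testing problem and the algorithm. Section 3 applies the results to common region alternatives and compares them with dBiRS. Section 4 discusses limitations. The theorems are stated in the Appendix and proved in the Supplementary Material that follows it.

## 2 Detection algorithm

### 2.1 Global test

Suppose that the covariate-adjusted marginal scores of $p$ variants satisfy
$$U\sim N(\sqrt n\,\Sigma\beta,\ \Sigma),\tag{1}$$
where $\beta$ is the effect vector and $\Sigma\succeq0$ is known and possibly singular. Model (1) is exact for a normal trait with known residual variance. It is the usual large-sample approximation for binary traits.

For $i=1,\dots,M$, we are given a set of variants $S_i$ and a matrix $W_i\succeq0$. We test
$$H_0:\beta=0\qquad\text{against}\qquad H_1:\ \operatorname{supp}\beta\subset S_i\ \text{ and }\ \beta^\top W_i\beta\ge1\ \text{ for some } i.$$

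Write $\Sigma=\Gamma^\top\Gamma$ with $\Gamma$ of full row rank. Observing $U$ is equivalent to observing
$$Y=(\Gamma\Gamma^\top)^{-1}\Gamma U\sim N(\theta,I),\qquad\theta=\sqrt n\,\Gamma\beta.$$
Let $V_i$ be the span of the columns of $\Gamma$ indexed by $S_i$, and let $P_i$ be the projection onto $V_i$. If $H_1$ contains a vector with $\Gamma\beta=0$, no test has worst-case power above its level. Otherwise $\beta^\top W_i\beta=\theta^\top D_i\theta$ for $\beta$ supported in $S_i$, with a matrix $D_i\succeq0$ supported on $V_i$. Define
$$\Theta(t)=\bigcup_{i=1}^M\{\theta\in V_i:\theta^\top D_i\theta\ge t\},\qquad \pi^*(\alpha)=\sup_{\psi:\,\mathbb E_0\psi\le\alpha}\ \inf_{\theta\in\Theta(1)}\mathbb E_\theta\psi .$$
The supremum is over all randomized tests, and $\Theta(1)$ is assumed nonempty. Multiplying $n$ by $t$ with $\Sigma$ fixed turns $\Theta(1)$ into $\Theta(t)$.

We call a level-$\alpha$ test **$\varepsilon$-minimax** if its power is at least $\pi^*(\alpha)-\varepsilon$ everywhere on $\Theta(1+\varepsilon)$.

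Throughout, $Z\sim N(0,I)$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms.

### 2.2 Detection with mixture likelihoods

Fix a small accuracy parameter $\eta$ and a level $a\le1/2$.

**The test.** A *component* is a prior $\theta\sim N(m,Q)$. Its likelihood ratio against the null is proportional to $e^{q(y)}$, where
$$q(y)=b^\top y+\tfrac12y^\top Ay,\qquad b=(I+Q)^{-1}m,\qquad A=Q(I+Q)^{-1}.$$
Let $L$ be the likelihood ratio of a finite mixture of components. Put $\chi(t)=\min\{1,(t-1)_+/\eta\}$ and $G(t)=\int_0^t\chi$. Choose a threshold $\tau$ that attains
$$\Phi(L)=\min_{\tau\ge\eta}\{a\tau+\tau\,\mathbb E_0G(L/\tau)\},\tag{2}$$
and set $\psi=\chi(L/\tau)$ and $v=\mathbb E_0[L\psi]$. Thus $\psi$ is a smoothed Neyman–Pearson test, and $v$ is its power against the mixture.

**The lifted acceptance probability.** To improve the mixture we need an alternative at which $\psi$ has low power. This is a nonconvex problem, because the alternatives lie outside an ellipsoid. Write $L/\tau=\sum_jw_je^{q_j}$ and $\bar\chi(u)=1-\chi(e^u)$. For a vector $m$ and a symmetric matrix $X$, define
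$$f(z,m,X)=\log\sum_jw_j\exp\{q_j(z)+b_j^\top m+\tfrac12\operatorname{tr}(A_jX)\},\qquad h(m,X)=\mathbb E\,\bar\chi(f(Z,m,X)).$$
The function $h$ is log-concave. For the mixtures that we build, and up to small errors, $h(\theta,\theta\theta^\top)$ bounds the acceptance probability of the fixed effect $\theta$ from above. Likewise $h(m,Q)$ bounds that of the random effect $N(m,Q)$ from below. We can therefore search over pairs $x=(m,X)$ by convex optimization.

**Cells.** A *cell* $(i,H,s,D)$ consists of an index $i$, a set $H$ that is either $V_i$ or a closed half-space of $V_i$, a number $s\in[0,2]$, and a matrix $0\preceq D\preceq D_i$. We require $\theta^\top D_i\theta\ge s$ on $H$. A list of cells is *pure* if every cell has $H=V_i$, or if every cell has $D=0$. For a list of $J$ cells, put
$$k=\log\frac{pJ}{\eta a},\qquad\kappa=\eta^{-6}k,\qquad\delta=\begin{cases}\eta^7&\text{for a pure list},\\ \kappa^{-3}&\text{otherwise.}\end{cases}$$
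Let $\varphi(t)=t^2/\kappa+12\delta^{-2}(t-\delta/2)_+^2$. The objective of a cell is the concave function
$$\Psi(m,X)=\min\{s+\operatorname{tr}(DX),3\}-\operatorname{tr}\varphi(X)-|m|^2/\kappa$$
on the domain $\{m\in H,\ X\succeq0\text{ supported on }V_i\}$. The penalty ensures that
$$\operatorname{tr}\varphi(X)\le3\quad\Longrightarrow\quad X\preceq\delta I\ \text{ and }\ \|X\|_F^2\le3\kappa.\tag{3}$$

The algorithm has an outer loop of Frank–Wolfe (1956) type and an inner cutting-plane loop in the manner of Kelley (1960).

> **Algorithm 1 (Mixture search).** Input: a list of cells, $a$ and $\eta$.
>
> 1. Start with no components, $\psi=0$, $h\equiv1$ and $v=1$.
> 2. If $v<a+7\eta$, return the constant test $a$. Otherwise put $c=1-v+7\eta$.
> 3. For each cell, start with no cuts and repeat the following.
>    - (a) If no point of the domain with norm at most $2\kappa\sqrt p$ satisfies all cuts with slack $\eta/16$, close the cell with $\hat m=0$ and $\hat X=0$.
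>    - (b) Otherwise let $\hat x=(\hat m,\hat X)$ maximize $\Psi$ subject to the cuts. If $\Psi(\hat x)<1+3\eta$, close the cell.
>    - (c) Otherwise, if $h(\hat x)\ge c-\eta$, mix the component $N(\hat m,\hat X/(1+\eta))$ into $L$ with weight $\sigma=\eta^3e^{-4\kappa}/2$ (weight 1 if it is the first). Recompute $\tau,\psi,v,h$ and return to step 2.
>    - (d) Otherwise find $x'$ on the segment $[0,\hat x]$ with $c-\eta\le h(x')\le c-\eta/2$. Add the cut $\langle-\nabla h(x'),x-x'\rangle\le-\eta/8$.
> 4. When all cells are closed, form for each cell
> $$F=(2\hat X+ee^\top+P_i/\sqrt p)/\kappa,$$
> where $e=\hat m/|\hat m|$, or $e=0$ if $\hat m=0$. Also form the low-rank residual matrix $R$ defined in Section S3.
> 5. Reject if $Y^\top FY>\operatorname{tr}F+\eta/2$ for some cell. For cells with $\|D\|\le\delta/\kappa$, apply the same check to $R$. If no check rejects, reject with probability $\psi(Y)$.

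### 2.3 Detection over multiple blocks

Suppose each $S_i$ lies in one of several possibly overlapping genomic blocks. Every component likelihood and every check depends on the data through a single projection $P_iY$, which is a function of $U_{S_i}$. To evaluate the output of Algorithm 1, each local machine therefore sends its partial sum of $L$ and one bit for its checks. This uses the architecture of dBiRS and loses nothing, even with LD between blocks. The search itself uses the whole of $\Sigma$ but does not use $U$.

### 2.4 Theoretical guarantees

Different lists of cells give the three theorems in the Appendix. One cell per region handles all of the signal except a residual of logarithmic rank. A second search over half-spaces handles that residual, and splitting the signal between the two searches costs a factor of 2. One search suffices when all signals are strong or all ranks are small. For general inputs, a longer list treats both parts together and removes the factor of 2 in quasi-polynomial time.

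## 3 Application to region alternatives

Three choices of $(S_i,W_i)$ correspond to common goals. Let $I_1,\dots,I_M$ be windows, for instance all intervals of variants.

1. *Regional heritability.* Take $S_i=I_i$ and $W_i=n\Sigma/r_i^2$, so that $D_i=P_i/r_i^2$. Signs and sparsity within the region are unrestricted, and $r_i$ may depend on the window.
2. *Functional annotations.* Take $S_i=I_i$ and let $W_i$ be diagonal, with weights based on annotations or allele frequencies.
3. *Marginal association.* Let $S_i$ contain all variants and put $\beta^\top W_i\beta=n|(\Sigma\beta)_{I_i}|^2/r_i^2$. Any number of causal regions is then allowed.

In the first case with a common threshold $r$, let $d=\max_i\dim V_i$ and $\Lambda=pM/\alpha$. Corollary 1 gives an $\varepsilon$-minimax test in polynomial time when $d=O(\log\Lambda)$, and also when $d\ge C\log^2\Lambda$. The second range covers the long windows for which a grid over effects is out of reach.

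The gain over the maximum statistic can be of order $\log p$ in sample size. Give all scores unit variance, let variant 1 be independent of the others, and let the others have pairwise correlation $1/2$. Suppose a single variant $j$ is causal, with $\sqrt n|\beta_j|\ge r$.

Let $\bar U$ be the average of $U_2,\dots,U_p$. It has variance at most 1, and its mean has absolute value at least $r/2$ when $j\ge2$. Rejecting when $\max(|U_1|,|\bar U|)$ exceeds the upper $\alpha/4$ normal quantile therefore attains any fixed power with $r=O(1)$.

In contrast, dBiRS reports a region only if $\|U\|_\infty$ exceeds its null quantile, which is $(1+o(1))\sqrt{\log p}$ here. Its power against variant 1 at $r^2=\frac12\log p$ is at most $\alpha+o(1)$.

## 4 Discussion

In model (1), arbitrary LD does not prevent the computation of nearly optimal tests. Restricting attention to polynomial-time tests costs at most a factor $2+\varepsilon$ in sample size, a factor 2 in level, and $\varepsilon$ in power. We have not proved that an $\varepsilon$-minimax test can be computed in polynomial time for every input. For a common heritability threshold, only dimensions between the orders $\log\Lambda$ and $\log^2\Lambda$ remain.

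The exponents in our running times grow quickly as $\varepsilon$ decreases. The results concern computational complexity, and we make no claim about speed on biobank data. They address the global test, so error control is under the global null and localization is not covered. We also do not quantify the error of model (1) for binary traits or for estimated LD.

## Appendix: Theoretical Guarantees

Let $\alpha\in(0,1/2]$, $\varepsilon\in(0,1)$ and $\Lambda=pM/\alpha$. The subspaces $V_i$ and matrices $D_i\succeq0$ are arbitrary. The letter $C$ denotes constants that depend only on $\varepsilon$.

Running time includes both constructing and evaluating the test. It counts real arithmetic, elementary functions and Gaussian draws. Eigendecompositions and explicit semidefinite programs are charged a cost polynomial in their size, and rounding errors are not tracked. Level and power include the internal randomization of the algorithm.

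### A.1 Minimax power for general alternatives

**Theorem 1.** *An $\varepsilon$-minimax test of level $\alpha$ can be computed in time $\exp\{C(\log\Lambda)^C\}$.*

The benchmark is the exact minimax power of the given instance. No limit is taken, and there is no condition on the range of LD, the spectrum of $\Sigma$, or the lengths and overlaps of the regions.

### A.2 Detection in polynomial time

**Theorem 2.** *A test of level $\alpha$ with power at least $\pi^*(\alpha/2)-\varepsilon$ everywhere on $\Theta(2+\varepsilon)$ can be computed in time $\Lambda^C$.*

**Theorem 3.** *There is a constant $C_0=C_0(\varepsilon)$ such that an $\varepsilon$-minimax test of level $\alpha$ can be computed*

*(a) in time $\Lambda^C$, if $|\theta|^2\ge C_0\log\Lambda$ for every $\theta\in\Theta(1)$;*

*(b) in time $(\Lambda e^d)^C$, if every $D_i$ has rank at most $d$.*

Under condition (a), all components are centered. The least favorable prior is then approximated by a mixture of variance-component priors, of the kind that underlies SKAT, with covariances chosen jointly across the genome.

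**Corollary 1.** *Suppose $D_i=P_i/r^2$ for all $i$, and let $d=\max_i\dim V_i$. An $\varepsilon$-minimax test can be computed in time $\Lambda^{C\log\Lambda}$. The time is polynomial in $\Lambda$ if $d=O(\log\Lambda)$ or $d\ge C\log^2\Lambda$.*

## Supplementary Material

Throughout, $\eta=\min(\varepsilon/25,\eta_0)$, where $\eta_0$ is a small absolute constant. We use three published results.

- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Brascamp and Lieb (1976).** If a probability density is $e^{-g}$ with $\nabla^2g\succeq I/2$, then $\operatorname{Var}\phi\le2\,\mathbb E|\nabla\phi|^2$ for smooth $\phi$.
- **Laurent and Massart (2000, Lemma 1).** For $F\succeq0$, $\ \mathbb P(Z^\top FZ>\operatorname{tr}F+2\|F\|_F\sqrt k+2\|F\|k)\le e^{-k}$.

By Gaussian integration, the likelihood ratio $L_{m,Q}$ of a component with $Q\preceq I/2$ satisfies
$$\mathbb E_0L_{m,Q}^2=\det(I-Q^2)^{-1/2}e^{m^\top(I-Q)^{-1}m}\le\exp(\|Q\|_F^2+2|m|^2).\tag{4}$$

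### S1 Preliminary lemmas

**Lemma 1.** *If $\|D_i\|_F>\eta^{-3}$ for some $i$, then $\pi^*(\alpha)\le\alpha+3\eta$.*

*Proof.* Draw $\theta\sim N(0,Q)$ with $Q=\eta^{-2}D_i/\|D_i\|_F^2$. Then $\theta^\top D_i\theta=\eta^{-2}\sum_lu_l\xi_l^2$, where the $\xi_l$ are independent standard normals, $u_l\ge0$ and $\sum u_l=1$. Hence
$$\mathbb P(\theta^\top D_i\theta<1)\le e\prod_l(1+2\eta^{-2}u_l)^{-1/2}\le e(1+2\eta^{-2})^{-1/2}\le2\eta.$$
Since $\|Q\|_F\le\eta$, (4) shows that the law of $Y$ is within $\eta$ of the null in total variation. ∎

In this case the constant test $\alpha$ proves all the theorems. **From now on we assume $\|D_i\|_F\le\eta^{-3}$ for all $i$.**

**Lemma 2.** *Let $m\in V_i$, let $0\preceq Q\preceq\eta^7I$ be supported on $V_i$, and suppose $\mu:=m^\top D_im+\operatorname{tr}(D_iQ)\ge1+\eta$. Then $N(m,Q)$ gives mass at least $1-\eta$ to $\Theta(1)$.*

*Proof.* The variable $\theta^\top D_i\theta$ has mean $\mu$ and variance $2\operatorname{tr}\{(D_iQ)^2\}+4m^\top D_iQD_im\le4\eta^4\mu$. By Chebyshev's inequality, it is below 1 with probability at most $4\eta^4\mu/(\mu-1)^2\le8\eta^2$. ∎

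**Lemma 3.** *Let $F\succeq0$ with $\|F\|_F\le6/\sqrt\kappa$ and $\|F\|\le3/\kappa$. The check $Y^\top FY>\operatorname{tr}F+\eta/2$ has level at most $e^{-k}$. Its power is at least $1-\eta$ whenever $\theta^\top F\theta\ge\eta$.*

*Proof.* The Laurent–Massart deviation is at most $12\eta^3+6\eta^6\le\eta/2$. If $\mu=\theta^\top F\theta\ge\eta$, the statistic has mean $\operatorname{tr}F+\mu$ and variance at most $(72+12\mu)/\kappa$. Chebyshev's inequality and $\kappa\ge\eta^{-6}$ give the power. ∎

**Lemma 4.** *Let $D,B,N\succeq0$ and $D\preceq B+N$. One can compute $R$ with $0\preceq R\preceq D$, $\operatorname{rank}R\le\operatorname{rank}N$ and $D\preceq B+R$.*

*Proof.* Diagonalize $D$ and $B$ simultaneously by congruence, so that $D=\sum d_lu_lu_l^\top$ and $B=\sum d_l'u_lu_l^\top$ with linearly independent $u_l$. Since $D-B\preceq N$, Sylvester's law of inertia shows that $d_l>d'_l$ for at most $\operatorname{rank}N$ indices. Let $R$ be the sum of $d_lu_lu_l^\top$ over these indices. ∎

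**Lemma 5.** *Let $0\preceq R\preceq D_i$ have rank $d$, and let $s\in(0,2]$. The set $\{\theta\in V_i:\theta^\top R\theta\ge s+\eta\}$ is covered by at most $C^d$ explicit half-spaces of $V_i$, on each of which $\theta^\top D_i\theta\ge s$.*

*Proof.* We may assume $d\ge1$. Identify the range of $R$ with $\mathbb R^d$. Normalize the nonzero points of $(\eta/\sqrt d)\mathbb Z^d$ in the ball of radius 2. By a volume bound, this gives at most $C^d$ unit vectors $u$. Every unit vector lies within $\eta/2$ of a grid point, so it has inner product at least $(1+\eta/2)^{-1/2}$ with some $u$. The half-spaces $\{u^\top R^{1/2}\theta\ge\sqrt s\}$ therefore cover the set. On each of them, $\theta^\top D_i\theta\ge\theta^\top R\theta\ge s$. ∎

### S2 Comparison of fixed and random effects

The function $\bar\chi$ is nonincreasing, log-concave and $(2/\eta)$-Lipschitz. Since $A_j\succeq0$, the function $f$ is jointly convex in $(z,m,X)$. By Prékopa's theorem, **$h$ is log-concave**.

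**Lemma 6.** *Assume $0\preceq A_j\preceq\delta I$ for all $j$, $0\preceq Q\preceq\delta I$, and one of the following.*

*(i) $Q=0$ and all $A_j=0$.*

*(ii) $\delta=\eta^7$, $m=0$ and all $b_j=0$.*

*(iii) $\delta=\kappa^{-3}$, $|m|^2\le2\kappa$, all $|b_j|^2\le2\kappa$, and the mixture has at most $e^{5\kappa}$ terms.*

*Then, for every vector $\theta$,*
$$1-\mathbb E_\theta\psi\le h\big(\theta,(1-\eta)\theta\theta^\top\big)+4\eta,\tag{5}$$
*and*
$$1-\mathbb E_0[L_{m,Q}\psi]\ge h\big(m,(1+\eta)Q\big)-4\eta.\tag{6}$$

Case (ii) involves neither the dimension nor the number of components. This is what makes polynomial time possible.

*Proof.* In case (i), both statements are equalities without the error terms.

For the other cases, given $\theta$, put $u_j=A_j\theta/(\theta^\top A_j\theta)^{1/2}$, or $u_j=0$ if the denominator vanishes. Then $|u_j|^2\le\delta$, and for every $\nu>0$,
$$|\theta^\top A_jz|\le\frac\nu2\,\theta^\top A_j\theta+\frac{(u_j^\top z)^2}{2\nu}.\tag{7}$$

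*Case (ii), inequality (5).* Let $X=(1-\eta)\theta\theta^\top$. Let $\omega_j(z)$ be the $j$th term of the sum defining $f(z,\theta,X)$, divided by the whole sum. By (7) with $\nu=\eta$ and Jensen's inequality,
$$f(\theta+z,0,0)\ge f(z,\theta,X)-\frac1{2\eta}\sum_j\omega_j(z)(u_j^\top z)^2.$$
Draw $Z$, and then draw an index $j$ with probability $\omega_j(Z)$. Given $j$, the density of $Z$ is proportional to
$$\exp\{-\tfrac12|z|^2+\tfrac12z^\top A_jz-f(z,\theta,X)\}.$$
This density is even. Because $f$ is convex, its negative logarithm has Hessian at least $I/2$. By the Brascamp–Lieb inequality, $\mathbb E[ZZ^\top\mid j]\preceq2I$. Therefore $\mathbb E\sum_j\omega_j(Z)(u_j^\top Z)^2\le2\delta$. The Lipschitz bound on $\bar\chi$ gives (5) with error $2\delta/\eta^2$.

*Case (ii), inequality (6).* Let $g\sim N(0,Q)$ be independent of $Z$. Put $r=\eta^{-3}$, $t_j=\operatorname{tr}(A_jQ)$, $K_j=A_jQA_j$ and $B_j=Q^{1/2}A_jQ^{1/2}\preceq\delta^2I$. Gaussian integration gives
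$$\begin{aligned}\frac1r\log\mathbb E_ge^{rq_j(g+z)}&=q_j(z)-\frac{\log\det(I-rB_j)}{2r}+\frac r2\,z^\top A_jQ^{1/2}(I-rB_j)^{-1}Q^{1/2}A_jz\\&\le q_j(z)+\tfrac12(1+\eta/2)t_j+rz^\top K_jz=:\tilde q_j(z).\end{aligned}$$
Let $\tilde f=\log\sum_jw_je^{\tilde q_j}$. By Minkowski's inequality, the $L^r$ norm of $e^{f(g+z,0,0)}$ with respect to $g$ is at most $e^{\tilde f(z)}$. Markov's inequality then yields
$$\mathbb P\{f(g+Z,0,0)>\tilde f(Z)+\eta^2\}\le e^{-1/\eta}\le\eta.\tag{8}$$
With $\tilde\omega_j=w_je^{\tilde q_j-\tilde f}$, Jensen's inequality gives
$$\tilde f(z)-f(z,0,(1+\eta)Q)\le\sum_j\tilde\omega_j(z)\,(rz^\top K_jz-\eta t_j/4)_+.\tag{9}$$

Draw $j$ with probability $\tilde\omega_j(Z)$. Given $j$, the density of $Z$ is again even, and its negative logarithm has Hessian at least $(1-\delta-2r\delta^3)I\succeq I/2$. We have $\operatorname{tr}K_j\le\delta t_j$ and $\|K_j\|\le\delta^3$. For $T=Z^\top K_jZ$, the Brascamp–Lieb inequality gives
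$$\mathbb E[T\mid j]\le2\delta t_j,\qquad\operatorname{Var}(T\mid j)\le8\,\mathbb E[|K_jZ|^2\mid j]\le16\delta^4t_j.$$
Now use $2r\delta\le\eta/8$ and the inequality $(y-t)_+\le y^2/(4t)$ for $t>0$:
$$\mathbb E[(rT-\eta t_j/4)_+\mid j]\le\frac{r^2\operatorname{Var}(T\mid j)}{\eta t_j/2}\le\frac{32r^2\delta^4}{\eta}\le\frac{\eta^2}2.$$
If $t_j=0$, the left side is zero. So the right side of (9) has expectation at most $\eta^2/2$. Together with (8), this gives (6) with error $\eta+(2/\eta)(3\eta^2/2)=4\eta$.

*Case (iii).* A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $4\sqrt\kappa$ with probability at most $2e^{-8\kappa}$. By a union bound, $\max_j(u_j^\top Z)^2\le16\delta\kappa$ with probability at least $1-\eta$. On this event, (7) gives $f(\theta+Z,0,0)\ge f(Z,\theta,(1-\eta)\theta\theta^\top)-\eta^2$. This proves (5).

For (6), take $\theta=m+g$, so that the $u_j$ are independent of $Z$. With probability at least $1-\eta$, for all $j$,
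$$(u_j^\top Z)^2\le16\kappa^{-2},\qquad b_j^\top g\le6\kappa^{-1/2},\qquad|A_j^{1/2}\theta|\le\sqrt{t_j}+2/\kappa.$$
Let $\nu=\eta/3$. The last bound gives $\theta^\top A_j\theta\le(1+\nu)t_j+4(1+1/\nu)\kappa^{-2}$. Using (7), $(1+\nu)^2\le1+\eta$ and $\kappa\ge\eta^{-6}$, we obtain
$$q_j(\theta+Z)\le q_j(Z)+b_j^\top m+\tfrac12(1+\eta)t_j+\eta^2\qquad\text{for all }j.$$
This proves (6). ∎

### S3 Analysis of Algorithm 1

**Proposition 1.** *Algorithm 1 can be run in time $e^{Ck}$ so that the following hold with probability at least $1-\eta a$ over its simulations.*

1. *The test has level at most $(1+2\eta)a$.*
2. *Each cell receives a matrix $0\preceq R\preceq D$ of rank at most $12\kappa/\delta^2$.*
3. *For each cell, the power is at least $\pi^*(a)-15\eta$ at every $\theta\in H$ with*
$$\min\{s+\theta^\top D\theta,3\}-\theta^\top R\theta\ge1+6\eta.\tag{10}$$
4. *If the cell has $\|D\|\le\delta/\kappa$, the same power holds at every $\theta\in H$ with $s+\theta^\top D\theta\ge1+7\eta$.*

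*Proof.* We treat expectations as exact until Step 6.

*Step 1: the components.* A component is added only when $\Psi(\hat x)\ge1+3\eta$, which forces $\operatorname{tr}\varphi(\hat X)+|\hat m|^2/\kappa\le2$. Thus $Q=\hat X/(1+\eta)$ satisfies $Q\preceq\delta I$ and $\|Q\|_F^2+|\hat m|^2\le2\kappa$. Moreover
$$\hat m^\top D_i\hat m+\operatorname{tr}(D_iQ)\ge\frac{s+\operatorname{tr}(D\hat X)}{1+\eta}\ge1+\eta.$$
By Lemma 2 and (4), every mixture built gives mass at least $1-\eta$ to $\Theta(1)$ and has $\mathbb E_0L^2\le e^{4\kappa}$.

For a nonempty mixture, $f(\cdot,m,X)$ is analytic and nonconstant, so $f(Z,m,X)$ has no atoms. Hence $h$ is differentiable, with
$$-\nabla h=\mathbb E\Big[-\bar\chi'(f)\sum_j\omega_j\,(b_j,A_j/2)\Big],\tag{11}$$
where the $\omega_j$ are the normalized terms of $f$. The norm of this gradient is at most $2\sqrt{2\kappa}/\eta$. The matrix part of $-\nabla h$ is positive semidefinite, so replacing $X\succeq0$ by $0$ preserves all cuts.

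If every cell has $D=0$, it follows that $\hat X=0$ always. If every cell has $H=V_i$, induction shows that all $b_j=0$, that the cuts do not involve $m$, and that $\hat m=0$. So pure lists fall under case (i) or (ii) of Lemma 6. Other lists fall under case (iii) as long as there are at most $e^{5\kappa}$ components, which Step 2 verifies.

*Step 2: the outer loop.* The derivative in $\tau$ of the objective in (2) is
$$\Delta=a-\mathbb E_0[(L/\tau)\psi-G(L/\tau)]=a-\mathbb E_0[\psi+\eta\psi^2/2].$$
It is at least $a-1/\tau$, so a minimizer exists in $[\eta,1/a]$. At a minimizer $\Delta\ge0$, with equality unless $\tau=\eta$. Hence $\mathbb E_0\psi\le a$ and $v=\Phi(L)-\tau\Delta\ge\Phi(L)-\eta$.

Since $G(t)\ge(t-1-\eta)_+$, every level-$a$ test $\psi'$ has $\mathbb E_0[L\psi']\le(1+\eta)\Phi(L)$. By Step 1, $\pi^*(a)-\eta\le(1+\eta)\Phi(L)$. Therefore
$$v\ge\pi^*(a)-3\eta.\tag{12}$$
This also holds initially, when $v=1$. If the algorithm returns the constant test, then $a\ge\pi^*(a)-10\eta$ and the proposition holds with $R=0$. Otherwise $h(0)\ge1-a\ge c\ge7\eta$.

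Let $L'$ be the likelihood ratio of a component added to a nonempty mixture. By (6), $\mathbb E_0[L'\psi]\le1-c+5\eta\le v-\eta$. The derivative of $t\mapsto\tau G(t/\tau)$ is $\eta^{-2}$-Lipschitz, and $\mathbb E_0(L'-L)^2\le2e^{4\kappa}$. Thus
$$\Phi\big((1-\sigma)L+\sigma L'\big)\le\Phi(L)-\sigma\eta+\sigma^2e^{4\kappa}/\eta^2=\Phi(L)-\eta^4e^{-4\kappa}/4.$$
Since $0\le\Phi\le2$, at most $1+8\eta^{-4}e^{4\kappa}<e^{5\kappa}$ components are added.

*Step 3: the inner loop.* If $h(x)\ge c$, log-concavity and $h(x')\ge c/2$ give
$$\langle\nabla h(x'),x-x'\rangle\ge h(x')\log\frac c{h(x')}\ge\frac{h(x')}c\,(c-h(x'))\ge\frac\eta4.$$
So every point with $h\ge c$ satisfies every cut with slack $\eta/8$.

Taking $x=0$ shows that $\langle-\nabla h(x'),x'\rangle>0$. Since $\hat x=tx'$ for some $t\ge1$, the point $\hat x$ violates the new cut by at least $\eta/8$. By the gradient bound, the next maximizer is at distance at least $\eta^2/(16\sqrt{2\kappa})$ from $\hat x$. The function $\Psi(x)+|x|^2/\kappa$ is concave, so the maximum of $\Psi$ falls by at least $\eta^4/(512\kappa^2)$. As $\Psi\le3$, each inner loop ends after $O(\kappa^2/\eta^4)$ cuts.

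*Step 4: the certificate of a closed cell.* If the cell was closed in 3(a), put $R=0$. Suppose it was closed in 3(b). The point $(\hat m,0)$ is feasible, so $\Psi(\hat m,\hat X)\ge\Psi(\hat m,0)$. This gives $\operatorname{tr}\varphi(\hat X)\le3$, and (3) applies.

Slater's condition holds because 3(a) did not apply. Lagrange duality provides $\lambda\in[0,1]$ and a nonnegative combination of the cuts,
$$\ell(m)+\operatorname{tr}(BX)\le0,$$
with $\ell$ affine and $B\succeq0$ supported on $V_i$, such that $\hat x$ maximizes
$$\big[3(1-\lambda)+\lambda s-\ell(m)-|m|^2/\kappa\big]+\big[\operatorname{tr}\{(\lambda D-B)X\}-\operatorname{tr}\varphi(X)\big]$$
over the whole domain. The maximum equals $\Psi(\hat x)<1+3\eta$.

Optimality in $X$ gives
$$\lambda D\preceq B+\varphi'(\hat X)=B+2\hat X/\kappa+24\delta^{-2}(\hat X-\delta I/2)_+.$$
By (3), the last matrix has rank at most $12\kappa/\delta^2$. Lemma 4 yields $R$ of at most this rank with $0\preceq R\preceq\lambda D\preceq D$ and
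$$\lambda D\preceq B+2\hat X/\kappa+R.\tag{13}$$

The maximum of the second bracket is nonnegative, so the first bracket is below $1+3\eta$ at $\hat m$. First-order optimality in $m$ then gives, for all $\theta\in H$,
$$3(1-\lambda)+\lambda s-\ell(\theta)<1+3\eta+\frac{2\hat m^\top\theta-|\hat m|^2}\kappa\le1+3\eta+\frac{(e^\top\theta)^2}\kappa.\tag{14}$$

*Step 5: level and power.* By (3), each $F$ meets the conditions of Lemma 3. If $\|D\|\le\delta/\kappa$, so does $R$, because $\|R\|\le\delta/\kappa$ and $\|R\|_F\le\sqrt{12/\kappa}$. The level is therefore at most $a+2Je^{-k}\le(1+2\eta)a$.

Let $\theta\in H$ satisfy (10). If $\theta^\top F\theta\ge\eta$, Lemma 3 gives power at least $1-\eta$. Otherwise $|\theta|^2\le\kappa\sqrt p$, and $x_\theta=(\theta,(1-\eta)\theta\theta^\top)$ has norm at most $2\kappa\sqrt p$.

Suppose that $h(x_\theta)\ge c$. By Step 3, $x_\theta$ satisfies all cuts with slack. Hence the cell was closed in 3(b), and $(1-\eta)\theta^\top B\theta\le-\ell(\theta)$. Combining this with (13) and (14) gives
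$$(1-\eta)\big[3(1-\lambda)+\lambda(s+\theta^\top D\theta)-\theta^\top R\theta\big]<1+3\eta+\theta^\top F\theta<1+4\eta.$$
By (10), the left side is at least $(1-\eta)(1+6\eta)\ge1+4\eta$, a contradiction. So $h(x_\theta)<c$, and (5) and (12) give
$$\mathbb E_\theta\psi\ge1-c-4\eta=v-11\eta\ge\pi^*(a)-14\eta.$$
This proves part 3. For part 4, either $\theta^\top R\theta\ge\eta$ and Lemma 3 applies to $R$, or (10) holds.

*Step 6: simulation.* The quantities $\Delta$, $v$, $h$ and $\nabla h$ are expectations of explicit functions of $Z$ with second moments at most $e^{Ck}$. The threshold $\tau$ and the points $x'$ are found by bisection of $e^{Ck}$-Lipschitz functions. With fresh samples of size $e^{Ck}$, Chebyshev's inequality and a union bound make all estimates accurate to $e^{-C'k}$, with probability at least $1-\eta a$. Here $C'$ can be any prescribed constant.

For large $C'$, these errors are absorbed as follows.

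- Choose $\tau$ on the side where $\Delta\ge0$, so the level is preserved. Its effect on $\Phi$ is negligible compared with the decrease in Step 2.
- The bound on $\mathbb E_0[L'\psi]$ in Step 2 and the power bound in Step 5 each have $\eta$ to spare.
- A sample average in (11) keeps a positive semidefinite matrix part, and its vector part is zero when all $b_j=0$.
- Points of norm at most $2\kappa\sqrt p$ with $h\ge c$ satisfy the estimated cuts with slack $\eta/16$. This is all that Steps 3 and 5 use.

Steps 3(a) and 3(b) are semidefinite programs of size polynomial in $p$ and $\kappa$, since $\operatorname{tr}(X-\delta I/2)_+^2=\min\{\|N\|_F^2:N\succeq X-\delta I/2\}$. The total time is $e^{Ck}$. The algorithm is stopped if it exceeds this bound, which can happen only on the failure event. ∎

### S4 Proofs of the theorems

Once the failure event is counted, each run of Algorithm 1 has level at most $(1+3\eta)a$. Rescaling a test shows that $\pi^*(a)\ge\pi^*((1+3\eta)a)-3\eta$. In each proof below, the losses in power add up to less than $25\eta\le\varepsilon$.

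**Proof of Theorem 2.** Put $a=\alpha/(2+6\eta)$. First run Algorithm 1 on the pure list $(i,V_i,0,D_i)$, $i\le M$. Here $k\le C\log\Lambda$ and $\delta=\eta^7$, so the residuals $R_i$ have rank at most $C\log\Lambda$.

By Lemma 5, the sets $\{\theta\in V_i:\theta^\top R_i\theta\ge1+7\eta\}$ are covered by $\Lambda^C$ half-spaces $H$ for which $(i,H,1+6\eta,0)$ is a cell. Run Algorithm 1 on this second pure list, if it is nonempty. Reject if either test rejects. The level is at most $\alpha$ and the time is $\Lambda^C$.

Let $\theta\in V_i$ with $\theta^\top D_i\theta\ge2+13\eta$. If $\theta^\top R_i\theta<1+7\eta$, then (10) holds in the first run. Otherwise $\theta$ lies in a half-space of the second list, where (10) holds automatically. ∎

**Proof of Theorem 3.** Put $a=\alpha/(1+3\eta)$.

(a) Use the list $(i,V_i,0,D_i)$, $i\le M$. The hypothesis says that $\|D_i\|\le1/(C_0\log\Lambda)$, which is at most $\delta/\kappa$ for large $C_0$. Part 4 of Proposition 1 gives the required power on $\Theta(1+7\eta)$.

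(b) Apply Lemma 5 with $R=D_i$ and $s=1+6\eta$. This covers $\Theta(1+7\eta)$ by at most $MC^d$ cells $(i,H,1+6\eta,0)$. Apply part 3 of Proposition 1, with $k\le C(d+\log\Lambda)$. ∎

**Proof of Corollary 1.** If $r^2\ge C_0\log\Lambda$, use Theorem 3(a). If $\sqrt d/r^2>\eta^{-3}$, use Lemma 1. Otherwise $d<\eta^{-6}C_0^2\log^2\Lambda$, and Theorem 3(b) applies. ∎

**Proof of Theorem 1.** We discard a randomly chosen band of eigenvalues, which separates each $D_i$ into a part of low rank and a part of small norm.

Put $a=\alpha/(1+3\eta)$. Let $\rho_1=C_1\log\Lambda$ for a large constant $C_1(\varepsilon)$, and let $\rho_{l+1}=\rho_l^{12}$. Draw $l$ uniformly from $\{1,\dots,\lceil\eta^{-2}\rceil\}$. Split $D_i=D_i^++D_i^0+D_i^-$ according to whether its eigenvalues lie in
$$(1/\rho_l,\infty),\qquad(1/\rho_{l+1},1/\rho_l]\qquad\text{or}\qquad[0,1/\rho_{l+1}].$$
Since $\|D_i\|_F\le\eta^{-3}$, the rank of $D_i^+$ is at most $\eta^{-6}\rho_l^2$.

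For each $i$, take the cell $(i,V_i,0,D_i^-)$. For each positive multiple $s\le2$ of $\eta$, add the cells $(i,H,s,D_i^-)$, where $H$ ranges over the cover of $\{\theta\in V_i:\theta^\top D_i^+\theta\ge s+\eta\}$ from Lemma 5. For this list, $\kappa\le C(\log\Lambda+\rho_l^2)\le\rho_l^3$. Hence
$$\|D_i^-\|\le\rho_l^{-12}\le\kappa^{-4}\le\delta/\kappa,$$
and part 4 of Proposition 1 applies to every cell. The running time is $e^{Ck}\le\exp\{C(\log\Lambda)^C\}$.

Fix $\theta\in V_i$ with $t=\theta^\top D_i\theta\ge1+11\eta$. The middle bands for different $l$ are disjoint, so $\theta^\top D_i^0\theta>\eta t$ for at most $1/\eta$ values of $l$. With probability at least $1-\eta$ over $l$,
$$\theta^\top(D_i^++D_i^-)\theta\ge(1-\eta)t\ge1+9\eta.$$
Let $s$ be the largest multiple of $\eta$ in $(0,2]$ with $s+\eta\le\theta^\top D_i^+\theta$, or $s=0$ if there is none. Then $\theta$ lies in the set $H$ of a cell with this value of $s$, and $s\ge\min\{\theta^\top D_i^+\theta-2\eta,\ 2-\eta\}$. It follows that $s+\theta^\top D_i^-\theta\ge1+7\eta$. Part 4 of Proposition 1 completes the proof. ∎

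## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Ann. Statist.* 38, 3063–3092.

Aradillas Fernández, A., Blanchet, J., Montiel Olea, J. L., Qiu, C., Stoye, J. and Tan, L. (2025). Approximate least-favorable distributions and nearly optimal tests via stochastic mirror descent. arXiv:2511.16925.

Arias-Castro, E., Candès, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* 39, 2533–2556.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389.

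Elliott, G., Müller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83, 771–811.

Ermakov, M. S. (1991). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35, 667–679.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3, 95–110.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* 9, 1645–1712.

Jeng, X. J., Cai, T. T. and Li, H. (2010). Optimal sparse segment identification with application in copy number variation analysis. *J. Amer. Statist. Assoc.* 105, 1156–1166.

Juditsky, A. and Nemirovski, A. (2016). Hypothesis testing via affine detectors. arXiv:1604.02576.

Kelley, J. E. (1960). The cutting-plane method for solving convex programs. *J. Soc. Indust. Appl. Math.* 8, 703–712.

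Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Li, Z., Liu, Y. and Lin, X. (2022). Simultaneous detection of signal regions using quadratic scan statistics with applications to whole genome association studies. *J. Amer. Statist. Assoc.* 117, 823–834.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Wang, F., Zhang, W. and Yao, F. (2025). Computationally efficient whole-genome signal region detection for quantitative and binary traits. arXiv:2501.13366.

Wu, M. C., Lee, S., Cai, T., Li, Y., Boehnke, M. and Lin, X. (2011). Rare-variant association testing for sequencing data with the sequence kernel association test. *Am. J. Hum. Genet.* 89, 82–93.

Zhang, W., Wang, F. and Yao, F. (2023). Fast signal region detection with application to whole genome association studies. arXiv:2305.08172.

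Zheng, Z. and Wang, Y. (2026). Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
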